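# Convex Q-Learning without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Sharp Exploration Thresholds

**Abstract.** Convex Q-learning is trained in practice with inputs that depend on the current estimate. Does it then converge, and is the limit the value function? Existing theory for the batch algorithms requires a fixed ergodic training policy and a strongly convex objective, and the limit solves a relaxation that depends on that policy.

This paper analyzes the version that imposes the Bellman inequalities on each batch, along an arbitrary trajectory, with step-size proportional to $n^{-\beta}$. There are three conclusions:

(i) The algorithm solves the *unrelaxed* linear program over the function class if the waiting times for its constraints are $o(n^{\beta/2})$. When the cost dominates the features, $o(n^\beta)$ suffices, also in Hilbert space. Neither ergodicity nor strong convexity is needed, and $\varepsilon$-greedy training is covered.

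(ii) Both thresholds are sharp.

(iii) Rates hold for the last iterate, including $O(1/n)$ for finite models with bounded waiting times.

Extensions include MDPs, and a kernel version that recovers the value function even when it lies outside the function class.

## 1 Introduction

Consider the deterministic model
$$x(k+1)=F(x(k),u(k)),$$
with state space $\mathsf X$ and input space $\mathsf U$. Write $z=(x,u)$, and let $\mathsf Z$ be the set of admissible pairs. The cost $c:\mathsf Z\to\mathbb R_+$ vanishes at an equilibrium $z^e=(x^e,u^e)$. The functions to be learned are
$$J^\star(x)=\inf\Big\{\sum_{k\ge0}c(z(k)):x(0)=x\Big\},\qquad Q^\star=c+J^\star\circ F .$$

**Background.** Mehta and Meyn [1] approximate this pair through the linear program with constraints $J\le Q\le c+J\circ F$. Their main result [1, Prop. 2.4, Cor. 2.5] is the convergence of a batch proximal recursion. It assumes a finite-dimensional linear class, a strongly convex mean-square Bellman error, and a fixed ergodic training policy. In the limiting program the Bellman inequalities are penalized or averaged under the steady-state law. The limit is identified with $(J^\star,Q^\star)$ only for finite models, and no rate is given.

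These hypotheses exclude basic cases. Adding $(J,J\circ F)$ to a pair leaves its Bellman error unchanged, so strong convexity fails for the full tabular class and for the full quadratic class of LQR. A fixed policy rules out $\varepsilon$-greedy training.

Lu, Mehta, Meyn and Neu [2] use such training successfully, in a recursion that constrains the Bellman error on each batch. They ask for a convergence theory for parameter-dependent policies. Non-stationary exploration and kernel classes are again listed as open in [3].

**Contributions.**

(i) Theorem 2.3 answers this question for the constrained recursion with zero tolerance and vanishing step-size. Its condition on exploration is pathwise. The limiting program does not depend on the training policy, and it is exact on general state spaces when the class contains $(J^\star,Q^\star)$.

(ii) Section 4 shows that the conditions on exploration cannot be weakened. For tabular models one of them is necessary and sufficient on every trajectory.

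(iii) Theorem 2.4 gives rates, and covers programs with no optimizer. This yields consistency of a kernel version without realizability.

**Literature review.** The batch algorithms of [3] apply to finite MDPs with a fixed training policy and a strongly convex regularizer. The rate obtained there concerns the program built from all the data. For standard Q-learning with linear approximation, $\varepsilon$-greedy training does not ensure convergence [4].

As an optimization method, the recursion is an incremental constraint projection. The theory in [5, 6, 7] uses an error bound or linear regularity, with random or cyclic sampling. It already covers finitely many constraints sampled with probabilities bounded below. The Hilbert space results of [8] use strong monotonicity and windows of fixed length. Here the objective is linear, there may be a continuum of constraints, and an adversary may order them with unbounded gaps.

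Several ideas in the proofs are borrowed. The Cauchy–Schwarz estimate over long windows comes from quasi-cyclic projection methods [9]. Bounding path length by means of an interior point goes back to [10]. The $L_1$ reading of the objective is from [11], and the policy bound is a relaxed dynamic programming inequality [12].

Section 2 contains the main results, Section 3 extensions, and Section 4 the examples. Proofs are in the appendices.

## 2 Convex Q-Learning

### 2.1 The linear program

Let $\mathcal H$ be a real separable Hilbert space, and set
$$J^\theta(x)=\langle\theta,\psi^J(x)\rangle,\qquad Q^\theta(z)=\langle\theta,\psi(z)\rangle .$$
As in [1, Cor. 2.5], the parameter is restricted to a set $\Theta$ on which $Q^\theta\ge J^\theta$. We assume only that $\Theta$ is closed, convex and contains $0$. The temporal difference is
$$\mathcal D(\theta,z)=c(z)-\langle\theta,\Upsilon(z)\rangle,\qquad \Upsilon(z)=\psi(z)-\psi^J(F(z)).$$
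For a nonzero $m\in\mathcal H$, the program is
$$v^*=\sup_{\theta\in C}\langle m,\theta\rangle,\qquad C=\{\theta\in\Theta:\mathcal D(\theta,z)\ge0\text{ for all }z\in\mathsf Z\}.\tag{1}$$
Note that $0\in C$. Let $S$ be the set of optimizers.

A sequence is *consistent* if $\operatorname{dist}(\theta_n,C)\to0$ and $\langle m,\theta_n\rangle\to v^*$. Its weak cluster points then lie in $S$. The program has *linear growth* if $S\neq\emptyset$ and, for some $\sigma>0$,
$$v^*-\langle m,\theta\rangle\ge\sigma\operatorname{dist}(\theta,S),\qquad\theta\in C.$$

The convergence theorems allow any $m$, including the choice in [1]. To recover both functions, take a probability measure $\mu$ on $\mathsf Z$ that integrates $\|\psi^J\|$, $\|\psi\|$ and $Q^\star$, and put
$$m=\int(\psi^J+\psi)\,d\mu,\qquad \operatorname{Err}(\theta)=\int\big(|J^\theta-J^\star|+|Q^\theta-Q^\star|\big)\,d\mu.\tag{2}$$

**Proposition 2.1.** *Let $m$ be given by (2). Suppose that $J^\star$ is finite, and that $J^\theta(x(k))\to0$ for each $\theta\in\Theta$ along every trajectory of finite cost.*

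*(i) Every consistent sequence satisfies $\operatorname{Err}(\theta_n)\to\inf_C\operatorname{Err}$.*

*(ii) If some $\theta^*\in\Theta$ represents $(J^\star,Q^\star)$, this infimum is zero. If also $\dim\mathcal H<\infty$ and $\int(|J^\theta|+|Q^\theta|)\,d\mu$ is a norm, then $S=\{\theta^*\}$ and (1) has linear growth.*

*(iii) Suppose such a $\theta^*$ exists and $\|\psi\|\le L'c$. Put $\eta=L'(1+L'\|\theta^*\|)\|\theta-\theta^*\|$. If $\eta<1$, every $Q^\theta$-greedy policy has total cost at most $J^\star/(1-\eta)$.*

The hypothesis on trajectories holds in the setting of [1, Prop. 2.1], where finite cost forces $x(k)\to x^e$.

Some results use the following domination condition.

> **(D)** $\Upsilon(z)=0$ whenever $c(z)=0$, and $\mathcal A=\{\Upsilon(z)/c(z):c(z)>0\}$ is precompact.

In finite dimension this says that $\|\Upsilon\|\le Lc$ for some $L$. It holds for LQR with positive definite cost and quadratic features. It also holds for minimum-time problems with finitely many bounded features that vanish at the goal.

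### 2.2 Exploration

The data are divided into finite batches $B_0,B_1,\dots\subset\mathsf Z$. A *window* $[n,n')$ consists of batches $n,\dots,n'-1$. Each nontrivial constraint is described by a unit vector
$$e(z)=\frac{(\Upsilon(z),c(z))}{\|(\Upsilon(z),c(z))\|},\qquad z\in\mathsf Z':=\{z:(\Upsilon(z),c(z))\ne0\}.$$
The *waiting time* $g_n(z,\delta)$ is the least $g\ge1$ such that $[n,n+g)$ contains some $z'\in\mathsf Z'$ with $\|e(z')-e(z)\|\le\delta$.

> **(E$_b$)** $g_n(z,\delta)=o(n^b)$ for each $z\in\mathsf Z'$ and $\delta>0$.

No uniformity in $z$ or $\delta$ is required. Visit frequencies may oscillate or tend to zero.

Throughout, $\alpha_n=\alpha_1n^{-\beta}$ with $\alpha_1>0$ and $0<\beta\le1$. Rates are expressed through a *resolution*: a sequence $\delta_n\to0$ such that, for all large $n$,
$$\alpha_n\le\delta_n,\qquad \frac{n}{n+1}\delta_n\le\delta_{n+1}\le\delta_n,\qquad \sup_z g_n(z,\delta_n)\le\lceil\delta_n/\alpha_n\rceil .$$

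For comparison, assumption (Aξ) of [1] makes $z(k)$ part of a bounded orbit of a continuous map, whose time averages converge to one law $\varpi$ from every initial condition.

**Proposition 2.2.** *In (i) and (ii), let $\mathsf Z=\mathsf X\times\mathsf U$ be compact metric, let $F,c,\psi,\psi^J$ be continuous, and let the batches be consecutive segments of fixed length.*

*(i) Under (Aξ), if the state-input marginal of $\varpi$ has full support, each $g_n(z,\delta)$ is bounded in $n$.*

*(ii) Suppose every nonempty open set of states is reachable from every state. Suppose the law of $u(k)$ given the past dominates $\varepsilon_k\pi$, where $\pi$ is a probability measure of full support and $\varepsilon_k=k^{-o(1)}$ is deterministic and non-increasing. Then almost surely (E$_b$) holds for all $b>0$. If $\varepsilon_k$ is constant, then $g_n(z,\delta)=O(\log n)$.*

*(iii) Let $\beta=1$, and suppose $e(\mathsf Z')$ has $\delta$-nets of size $O(\delta^{-d})$. Suppose there is $c_0>0$ such that $g_n(z,\delta)=1$ has probability at least $c_0\delta^d$ given the earlier batches, for all $n$, $z$ and $\delta\le1$. Then for $K$ large, $K(n^{-1}\log n)^{1/(d+1)}$ is almost surely a resolution.*

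Part (ii) includes $\varepsilon$-greedy training, whatever rule is used on the greedy steps.

### 2.3 The batch algorithm

> **Constrained Batch Convex Q-Learning.** Given $\theta_0\in\Theta$, let $C_n=\{\theta\in\Theta:\mathcal D(\theta,z)\ge0,\ z\in B_n\}$ and
> $$\theta_{n+1}=\arg\min_{\theta\in C_n}\Big\{-\langle m,\theta\rangle+\frac1{2\alpha_{n+1}}\|\theta-\theta_n\|^2\Big\}.\tag{3}$$

This differs from the primal-dual recursion of [1] in two ways. The constraints of the current batch replace the multiplier term, and the mean-square Bellman error is dropped. That term is restored in Section 3.1. Only $\theta_n$ is carried between batches.

**Theorem 2.3.** *The following hold for every data sequence and every $\theta_0\in\Theta$.*

*(i) Suppose (D) holds and $C$ is bounded. Under (E$_\beta$), the sequence $\{\theta_n\}$ is bounded and consistent.*

*(ii) Suppose $\dim\mathcal H<\infty$ and $S$ is nonempty and bounded. Under (E$_{\beta/2}$), $\operatorname{dist}(\theta_n,S)\to0$.*

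In the setting of Proposition 2.2(i), the strong convexity assumed in [1] implies that $C$ is bounded. Indeed, a recession direction satisfies $J^\theta\circ F\ge Q^\theta\ge J^\theta$. Stationarity makes these equalities $\varpi$-almost everywhere, and strong convexity then gives $\theta=0$.

**Theorem 2.4.** *Suppose (D) holds and $\delta_n$ is a resolution.*

*(i) If $C$ is bounded, then $\operatorname{dist}(\theta_n,C)=O(\delta_n)$. If in addition (1) has linear growth, then $\operatorname{dist}(\theta_n,S)=O(\delta_n)$.*

*(ii) If $\beta=1$ and $\delta_n=O(n^{-b})$ for some $b>0$, then $\{\theta_n\}$ is consistent, even if $C$ is unbounded or $S$ is empty. If $S\neq\emptyset$, it converges weakly to a point of $S$.*

Combining these statements gives the following.

**Corollary 2.5.** *Assume all the hypotheses of Proposition 2.1(ii), with exploration as in Proposition 2.2(i) or (ii). Then $\theta_n\to\theta^*$, almost surely in the second case.*

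*Suppose also that $\mathsf Z$ is finite, (D) holds, $C$ is bounded and $\beta=1$. Then, for every $\alpha_1>0$, $\|\theta_n-\theta^*\|$ is $O(1/n)$ in the first case. It is $O(n^{-1}\log n)$ in the second case when $\varepsilon_k$ is constant.*

The proofs of the two theorems use only that each batch supplies finitely many half-spaces from a fixed family. They therefore allow restarts. They also apply to the constraints $Q^\theta(z)\le c(z)+Q^\theta(F(z),u')$, with $u'$ in a finite set. This gives the episodic recursion of [2] with zero tolerance, since the regularizer preferred there vanishes on the constraint set.

## 3 Extensions

### 3.1 Restoring the Bellman error

Let $\kappa\ge0$, and replace $-\langle m,\theta\rangle$ in (3) by the objective of [1], counting repeated samples with multiplicity:
$$\Gamma_n(\theta)=-\langle m,\theta\rangle+\frac{\kappa}{|B_n|}\sum_{z\in B_n}\mathcal D(\theta,z)^2 .$$

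**Proposition 3.1.** *Let $\dim\mathcal H<\infty$.*

*(i) Under all the hypotheses of Proposition 2.1(ii), and (E$_{\beta/2}$), $\theta_n\to\theta^*$.*

*(ii) In the setting of Proposition 2.2(i), let $S_\kappa$ be the set of minimizers over $C$ of $\bar\Gamma(\theta)=-\langle m,\theta\rangle+\kappa\mathsf E_\varpi[\mathcal D(\theta,z)^2]$. If $S_\kappa$ is nonempty and bounded, then $\operatorname{dist}(\theta_n,S_\kappa)\to0$.*

The program in (ii) is the quadratic program of [1, Cor. 2.5] with its Galerkin relaxation removed.

### 3.2 Kernel methods

Let $\mathsf Z=\mathsf X\times\mathsf U$ be compact metric, with $F$, $c$ and $J^\star$ continuous and $c>0$ off $z^e$. Put $V(x)=\min_uc(x,u)$, and assume $V\circ F\le L_0c$.

Take reproducing kernel Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$ with continuous kernels, dense in the continuous functions on $\mathsf X$ and $\mathsf Z$ respectively. For $\theta=(f,h)\in\mathcal H_1\times\mathcal H_2$, define
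$$J^\theta=Vf,\qquad Q^\theta=Vf+ch,\qquad\Theta=\{h\ge0\}.$$

**Proposition 3.2.** *Let $m$ be given by (2) and let $\beta=1$. If there is a resolution of order $O(n^{-b})$ with $b>0$, then $\operatorname{Err}(\theta_n)\to0$.*

The class need not contain $(J^\star,Q^\star)$, and no bound on the norm is imposed.

### 3.3 MDPs

Consider an MDP on a compact metric space $\mathsf Z=\mathsf X\times\mathsf U$, with weakly continuous transition kernel $P$ and discount factor $\gamma<1$. Let $c>0$ and the features be continuous, and let $\|\theta\|\le R$ on $\Theta$. Define (1) using
$$\Upsilon(z)=\psi(z)-\gamma\int\psi^J(x')P(z,dx').$$
The observed counterpart is $\Upsilon_k=\psi(z(k))-\gamma\psi^J(x(k+1))$. Put $\bar\psi=\sup\|\psi^J\|$.

Let $O_1,O_2,\dots$ be a base of nonempty open sets, and let batch $n\ge1$ have length $n$. Let $N_{n,i}$ count its visits to $O_i$. Define $C_n\subset\Theta$ by imposing, for each $i\le n$ with $N_{n,i}\ge1$,
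$$\sum_{k\text{ in batch }n,\ z(k)\in O_i}\big[c(z(k))-\langle\theta,\Upsilon_k\rangle\big]\ge-6R\bar\psi\sqrt{N_{n,i}\log n}.\tag{4}$$

**Proposition 3.3.** *For any adapted input, recursion (3) is almost surely consistent on the event that $N_{n,i}/\log n\to\infty$ for every $i$.*

## 4 Examples

**Tabular models.** Let $\mathsf Z$ be finite, with $J^\star$ finite and $c>0$ off $z^e$. Let $\theta$ list the values $J(x)$, $x\neq x^e$, and $Q(z)$, $z\ne z^e$, with $J(x^e)=Q(z^e)=0$. Take $\Theta=\{0\le J\le Q\}$, and $m$ from (2) with $\mu$ of full support.

**Proposition 4.1.** *For every such model and every data sequence, $\theta_n\to\theta^*$ if and only if (E$_\beta$) holds. If a pair $z\ne z^e$ is absent from $[n,n')$, then*
$$\|\theta_n-\theta^*\|+\|\theta_{n'}-\theta^*\|\ge\mu(z)\sum_{k=n+1}^{n'}\alpha_k .$$

Thus Theorem 2.3(i) is sharp. So is the order of the tabular error bound, which is step-size times waiting time.

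**A rotating constraint.** Let $\mathbb S$ be the unit circle in $\mathbb R^2$, and $\mathsf X=\mathbb S\cup\{x^\circ,x^e\}$. The input names the next state. For $x\in\mathbb S$, the admissible moves are:

- $x^\circ\to x$, $\ x^\circ\to x^e$ and $x^e\to x^\circ$, each at cost one;
- $x\to x^\circ$ and $x^e\to x^e$, each at cost zero.

Hence $J^\star=1$ off $x^e$. For $\theta=(y,s)\in\mathbb R^2\times\mathbb R$, set
$$J^\theta(x^e)=0,\qquad J^\theta(x^\circ)=s,\qquad J^\theta(x)=Q^\theta(x,x^\circ)=s+\langle x,y\rangle,$$
and $Q^\theta=sc+J^\theta\circ F$ on the other moves. Then $Q^\theta\ge J^\theta$ on $\Theta=\{|y_1|+|y_2|\le s\}$.

The Bellman constraints are $s\le1$ and $\langle x,y\rangle\le0$ for all $x\in\mathbb S$. So $C=\{0\}\times[0,1]$, and $\theta^*=(0,1)$ represents $(J^\star,Q^\star)$.

Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Take for $\mu$ a mixture of a rotation-invariant measure of full support and an atom at the move $\mathbf e_1\to x^\circ$. The $y$-component of $m$ is then $\lambda\mathbf e_1$ with $\lambda>0$, and $S=\{\theta^*\}$.

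**Proposition 4.2.** *For every $\omega>0$ there is a trajectory with*
$$\limsup_n n^{-\beta/2}g_n(z,\delta)\le\omega\quad\text{for all }z,\delta,$$
*along which $\theta_n\not\to\theta^*$ for every $\theta_0$.*

Hence Theorem 2.3(ii) is sharp, and (D) cannot be dropped from Theorem 2.3(i).

## 5 Conclusions

Once the Bellman inequalities are imposed on each batch, convergence depends on how long a constraint can go unobserved, and no steady state is needed. For step-size $\alpha_1/n$, the critical waiting time is $n$ when the cost dominates the features, and $\sqrt n$ in general.

The sharpness statements concern recursion (3), and are not lower bounds for algorithms that store all the data. Each update also assumes that optimization over $\Theta$ can be carried out. The multiplier recursion of [1] under $\varepsilon$-greedy training is not analyzed here.

# Appendices

Write $P_C$ for the projection onto $C$, and similarly for other closed convex sets.

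## A Value functions and exploration

**Proof of Proposition 2.1.** For $\theta\in C$ we have $J^\theta(x(k))\le c(z(k))+J^\theta(x(k+1))$. Summing along trajectories of finite cost gives $J^\theta\le J^\star$, and hence $Q^\theta\le Q^\star$. Therefore
$$\operatorname{Err}(\theta)=\int(J^\star+Q^\star)\,d\mu-\langle m,\theta\rangle,\qquad\theta\in C.$$
Since $\operatorname{Err}$ is Lipschitz, (i) follows by comparing $\theta_n$ with $P_C\theta_n$.

In (ii), $\theta^*\in C$ and $\operatorname{Err}(\theta^*)=0$. Thus $v^*-\langle m,\theta\rangle=\operatorname{Err}(\theta)$ on $C$. This is the stated norm of $\theta-\theta^*$, and all norms are equivalent in finite dimension.

For (iii), put $t=L'\|\theta-\theta^*\|$, so that $|Q^\theta-Q^\star|\le tc\le tQ^\star$. A greedy pair $z=(x,u)$ satisfies
$$Q^\star(z)-tc(z)\le\inf_{u'}Q^\theta(x,u')\le(1+t)J^\star(x).$$
Also $J^\star(x)\le Q^\star(z)\le L'\|\theta^*\|c(z)$. Hence $(1-\eta)c(z)+J^\star(F(z))\le J^\star(x)$, and we sum along the trajectory. ∎

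**Proof of Proposition 2.2.** In (i) and (ii), the set $\{z'\in\mathsf Z':\|e(z')-e(z)\|<\delta\}$ is nonempty and open. It suffices to bound the waiting time for each member $O$ of a countable base.

(i) The orbit closure is compact and uniquely ergodic. Time averages of continuous functions therefore converge uniformly in the starting point [13, Thm. 6.19]. Apply this to a nonzero, non-negative continuous function supported in $O$.

(ii) From each state, some finite input sequence produces a pair in $O$. By continuity, so do nearby inputs from nearby states. Compactness gives $\ell$ and $p>0$ such that, given the past at time $k$, the set $O$ is visited within $\ell$ steps with probability at least $p\varepsilon_{k+\ell}^{\ell}$.

Let $r$ be the batch length, and $j_n=\lceil2\log n/(p\varepsilon_{2rn}^\ell)\rceil=n^{o(1)}$. For large $n$, the probability of missing $O$ in the $\ell j_n$ steps after time $rn$ is at most $n^{-2}$. The Borel–Cantelli lemma gives both claims.

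(iii) Take a $\delta_n/2$-net, which has $O(n)$ points. The probability that $\lceil\delta_n/\alpha_n\rceil$ successive batches all miss the $\delta_n/2$-ball about a given net point is at most $\exp(-c_02^{-d}\delta_n^{d+1}n/\alpha_1)$. For $K$ large this is at most $n^{-3}$, and Borel–Cantelli applies. The other requirements on $\delta_n$ are immediate. ∎

**Proof of Proposition 3.2.** Condition (D) holds because $V/c$ and $(V\circ F)/c$ are bounded and the kernel sections form compact sets. The hypothesis of Proposition 2.1 holds because $|J^\theta(x)|\le\|f\|_\infty c(x,u)$. By Theorem 2.4(ii), it remains to prove $\inf_C\operatorname{Err}=0$.

For $\eta>0$ let $J_\eta=(J^\star-\eta)_+$ and $Q_\eta=c+J_\eta\circ F$. The Bellman equation gives $Q_\eta\ge J_\eta$. The functions
$$f_0=J_\eta/V,\qquad h_0=(Q_\eta-J_\eta)/c\ge0$$
extend continuously, being $0$ near $x^e$ and $1$ near $z^e$ respectively.

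By density, there is $\theta=(f,h)\in\Theta$ with both components uniformly within $\eta$ of $(f_0,h_0)$. Then $\mathcal D(\theta,z)\ge-(L_0+2)\eta c(z)$. So $\theta/(1+(L_0+2)\eta)$ belongs to $C$, and its error is $O(\eta)$. ∎

## B Limit theory

Set
$$G=\|m\|,\qquad\rho_n=\operatorname{dist}(\theta_n,C),\qquad\Delta_n=\operatorname{dist}(\theta_n,S),\qquad\tau(n,n')=\sum_{k=n+1}^{n'}\alpha_k.$$
Recursion (3) reads $\theta_{n+1}=P_{C_n}(\theta_n+\alpha_{n+1}m)$. For $p\in C\subset C_n$, the projection inequalities give
$$\|\theta_{n+1}-p\|\le\|\theta_n-p\|+G\alpha_{n+1},\tag{5}$$
$$\|\theta_{n+1}-p\|^2+\|\theta_{n+1}-\theta_n\|^2\le\|\theta_n-p\|^2+2\alpha_{n+1}\langle m,\theta_{n+1}-p\rangle.\tag{6}$$

### B.1 Finite dimension

**Proof of Theorem 2.3(ii).** Fix $\eta>0$, and let $\mathcal K=\{\theta\in\Theta:\operatorname{dist}(\theta,S)=\eta\}$. If $\mathcal K$ is empty, convexity gives $\Delta_n<\eta$ for all $n$.

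Otherwise $\mathcal K$ is compact, and each of its points is infeasible or suboptimal. So there are $z_1,\dots,z_M\in\mathsf Z'$ and $\sigma>0$ such that, for every $\theta\in\mathcal K$, one of the numbers
$$v^*-\langle m,\theta\rangle,\qquad\langle e(z_i),(\theta,-1)\rangle,\quad i\le M,\tag{7}$$
is at least $2\sigma$. Choose $\delta>0$ so that these numbers change by less than $\sigma$ when $\theta\in\mathcal K$ and $e(z_i)$ are each moved by at most $\delta$.

Cut time into consecutive windows $[n,n')$ of length $g=\max(1,\max_ig_n(z_i,\delta))$, and write $\tau=\tau(n,n')$. By (E$_{\beta/2}$), $g\tau\le g^2\alpha_n\to0$. We claim that for all late windows,
$$\Delta_n\ge\eta\quad\Longrightarrow\quad\Delta_{n'}^2\le\Delta_n^2-\sigma\tau.\tag{8}$$
Let $p=P_S\theta_n$, $t=\eta/\Delta_n\le1$ and $\tilde\theta_k=p+t(\theta_k-p)$. Then $\tilde\theta_n\in\mathcal K$ and $\tilde\theta_{k+1}\in C_k$.

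*Case 1: $\|\tilde\theta_k-\tilde\theta_n\|>\delta$ for some $n<k\le n'$.* By Cauchy–Schwarz, the squared increments of $\theta$ over the window sum to at least $\delta^2\Delta_n^2/(\eta^2g)$. Summing (6) and using (5),
$$\Delta_{n'}^2\le\Delta_n^2-\frac{\delta^2\Delta_n^2}{\eta^2g}+2G\tau(\Delta_n+G\tau).$$
This gives (8) once $G\tau\le\eta$ and $g\tau(4G\eta+\sigma)\le\delta^2$.

*Case 2: all these distances are at most $\delta$.* For each $i$, some $\tilde\theta_{k+1}$ satisfies a constraint whose unit vector is within $\delta$ of $e(z_i)$. So only the first number in (7) can reach $2\sigma$ at $\tilde\theta_n$. Consequently $\langle m,p-\theta_k\rangle\ge\sigma/t\ge\sigma$ for $n\le k\le n'$. Summing (6) gives (8).

Since $\sum\alpha_n=\infty$, infinitely many windows start with $\Delta_n<\eta$. Within a window $\Delta$ grows by at most $G\tau\to0$. With (8), this gives $\limsup\Delta_n\le\eta$. ∎

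**Proof of Proposition 3.1.** Inequality (6) now holds with last term $2\alpha_{n+1}[\Gamma_n(p)-\Gamma_n(\theta_{n+1})]$. If this bracket is at most $G\|\theta_{n+1}-p\|$, then (5) follows with $2G$ in place of $G$. That change affects only constants in the preceding proof.

In (i), $\mathcal D(\theta^*,\cdot)=0$. So (6) itself holds for $p=\theta^*$, and the proof applies.

In (ii), replace $S$ by $S_\kappa$, and the first number in (7) by $\bar\Gamma(\theta)-\min_C\bar\Gamma$. Let $G$ bound all the gradients $\nabla\Gamma_k$ on $S_\kappa$. Convexity bounds the bracket as required, so Case 1 is unchanged.

Shrink $\delta$ so that every $\Gamma_k$ changes by less than $\sigma$ within distance $\delta$ of a point of $\mathcal K$. Use windows of one fixed length $g$ exceeding the waiting times. By the uniform convergence in the proof of Proposition 2.2(i), we may take $g$ so large that each window average of the $\Gamma_k$ is within $\sigma/8$ of $\bar\Gamma$ on $\mathcal K\cup S_\kappa$. Since $\alpha_{k+1}/\tau\to1/g$, in Case 2 and for large $n$,
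$$\sum_{k=n}^{n'-1}\alpha_{k+1}[\Gamma_k(\theta_{k+1})-\Gamma_k(p)]\ge\frac1t\sum_{k=n}^{n'-1}\alpha_{k+1}[\Gamma_k(\tilde\theta_{k+1})-\Gamma_k(p)]\ge\frac{\sigma\tau}2 .$$
The first inequality is convexity. This gives (8), and the proof ends as before. ∎

### B.2 Dominated features

Under (D) the constraint sets have the form
$$C=\{\theta\in\Theta:\langle a,\theta\rangle\le1,\ a\in\mathcal A\}\ \subset\ C_n=\{\theta\in\Theta:\langle a,\theta\rangle\le1,\ a\in\mathcal A_n\},\tag{9}$$
where $\mathcal A_n$ is finite and all these vectors have norm at most some $L>0$. A window *$\delta$-covers* if every point of $\mathcal A$ is within $\delta$ of a vector in one of its sets $\mathcal A_k$.

For unit vectors $e=(ta,t)$ and $e'=(t'a',t')$ with $t,t'>0$, the identity $t(a-a')=(ta-t'a')-(t-t')a'$ gives
$$\|a-a'\|\le(1+L^2)\|e-e'\|.$$
Given a resolution, call $[n,n+\lceil\delta_n/\alpha_n\rceil)$ a *standard window*. For large $n$ it $(1+L^2)\delta_n$-covers, and it has $\tau\le2\delta_n$. The lemmas below use only these two facts and (9).

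For $\theta\in\Theta$, let $v(\theta)=\sup_{a\in\mathcal A}(\langle a,\theta\rangle-1)_+$. Then
$$\theta/(1+v(\theta))\in C,\qquad\operatorname{dist}(\theta,C)\le\|\theta\|v(\theta).\tag{10}$$

**Lemma B.1.** *For a window $[n,n')$, put $A=G\tau(n,n')$, and let $W=\sum_{k=n}^{n'-1}\|\theta_{k+1}-\theta_k\|$ be the path length. There is $\Lambda\ge0$ such that $W\le A+L\Lambda$ and, for $p\in C$, $s\in[0,1]$ and $q=(1-s)p$,*
$$\|\theta_{n'}-q\|^2+2s\Lambda\le(\|\theta_n-q\|+A)^2.\tag{11}$$
*If the window $\delta$-covers, then*
$$v(\theta_n)\le LW+\delta\|\theta_n\|.\tag{12}$$

*Proof.* The point $0\in\Theta$ satisfies the finitely many batch constraints strictly, so Lagrange multipliers exist [14, §8.3]. With $\xi=\theta_k+\alpha_{k+1}m$, this means
$$\theta_{k+1}=P_\Theta\Big(\xi-\sum_{a\in\mathcal A_k}\lambda_aa\Big),\qquad\lambda_a\ge0,\qquad\lambda_a(\langle a,\theta_{k+1}\rangle-1)=0.$$
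Put $\Lambda_k=\sum_a\lambda_a$ and $\Lambda=\sum_k\Lambda_k$. Since $\theta_k\in\Theta$, the increment is at most $G\alpha_{k+1}+L\Lambda_k$. This bounds $W$.

Since $q\in\Theta$ and $\langle a,q\rangle\le1-s$,
$$\langle\xi-\theta_{k+1},\theta_{k+1}-q\rangle\ge\sum_a\lambda_a\langle a,\theta_{k+1}-q\rangle\ge s\Lambda_k.$$
Hence $\|\theta_{k+1}-q\|^2+2s\Lambda_k\le(\|\theta_k-q\|+G\alpha_{k+1})^2$. Let $X_k=\|\theta_n-q\|+G\tau(n,k)$, which bounds $\|\theta_k-q\|$. Then
$$\|\theta_{k+1}-q\|^2-\|\theta_k-q\|^2+2s\Lambda_k\le X_{k+1}^2-X_k^2,$$
and summing gives (11).

For (12), given $a\in\mathcal A$, choose $k$ in the window and $a'\in\mathcal A_k$ within $\delta$ of $a$. Then $\langle a,\theta_n\rangle\le\langle a',\theta_{k+1}\rangle+LW+\delta\|\theta_n\|$, and $\langle a',\theta_{k+1}\rangle\le1$. ∎

**Lemma B.2.** *If $C$ is bounded and there is a resolution, then $\{\theta_n\}$ is bounded.*

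*Proof.* Let $R_C>0$ bound the norm on $C$. By (10), $v(\theta)\ge\|\theta\|/R_C-1$. Late standard windows $(2R_C)^{-1}$-cover and have $A\le\min\{1,1/(6L^2R_C)\}$.

Suppose such a window starts with $\|\theta_n\|\ge1+4R_C(1+L)$. Then (12) gives $L^2\Lambda\ge\|\theta_n\|/(4R_C)$. Taking $s=1$ in (11),
$$\|\theta_{n'}\|^2\le\|\theta_n\|^2+3A\|\theta_n\|-\frac{\|\theta_n\|}{2L^2R_C}\le\|\theta_n\|^2.$$
Within any late window the norm grows by at most one, by (5). Boundedness follows along consecutive windows. ∎

The next lemma is the main step. Its bound on path length does not depend on the number of batches in a window, which is why longer waiting times are allowed under (D).

**Lemma B.3.** *Let $\delta_n$ be a resolution, and let $R_n\ge\|\theta_n\|+1$ be non-decreasing. If $w_n:=R_n^2\delta_n\to0$, then $\rho_n=O(w_n)$.*

*Proof.* Take $n$ large, $R=R_n$ and $K=\lceil4LR(1+2LR)\rceil$. Let $[n,n')$ consist of $K$ consecutive standard windows. Then $A=G\tau(n,n')\le2GK\delta_n=O(w_n)$. In particular $A\le1$, so $\|\theta_k\|\le R$ for $n\le k\le n'$.

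Apply (11) with $p=P_C\theta_n$ and $s=(\rho_n+A)/R$. Since $0\in C$, both $\|p\|$ and $\rho_n$ are at most $\|\theta_n\|$. Thus $0<s\le1$ and $\|\theta_n-q\|+A\le2sR$. It follows that
$$\Lambda\le2R(\rho_n+A),\qquad W\le(1+2LR)(\rho_n+A).$$

One of the $K$ windows has path length at most $W/K$. At its starting index $k$, (10) and (12) give
$$\rho_k\le\tfrac14(\rho_n+A)+(1+L^2)w_n.$$
By (5), $\rho_{n'}\le\rho_k+A$. Hence $\rho_{n'}\le\rho_n/4+K_1w_n$, with $K_1$ independent of $n$.

Since $\tau(n,n')\to0$ and $\alpha_j\ge\alpha_1/j$, we have $n'/n\to1$. So $w_j\ge(n/j)w_n\ge w_n/2$ for $n\le j\le n'$, and
$$\frac{\rho_{n'}}{w_{n'}}\le\frac12\,\frac{\rho_n}{w_n}+2K_1.$$
Iterating $n\mapsto n'$ bounds this ratio at the endpoints. Between them, use $\rho_j\le\rho_n+A$. ∎

**Lemma B.4.** *For $p\in C$ and $n<n'$,*
$$\langle m,p-\theta_{n'}\rangle\le\frac{\|\theta_n-p\|^2}{2\tau(n,n')}+G\Big(\rho_n^2+2G\sum_{k=n+1}^{n'}\alpha_k\rho_k\Big)^{1/2}.\tag{13}$$

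*Proof.* Compare with the exact recursion $\vartheta_n=P_C\theta_n$, $\vartheta_{k+1}=P_C(\vartheta_k+\alpha_{k+1}m)$, which also satisfies (6). Taking $p=\vartheta_k$ there shows that $\langle m,\vartheta_k\rangle$ is non-decreasing. Summing (6) for fixed $p$ then bounds $\langle m,p-\vartheta_{n'}\rangle$ by the first term of (13).

Let $\nu=\theta_k+\alpha_{k+1}m-\theta_{k+1}$ and $\nu'=\vartheta_k+\alpha_{k+1}m-\vartheta_{k+1}$. These are normal to $C_k$ at $\theta_{k+1}$ and to $C$ at $\vartheta_{k+1}$, and $\|\nu'\|\le G\alpha_{k+1}$. Therefore
$$\langle\nu,\theta_{k+1}-\vartheta_{k+1}\rangle\ge0,\qquad\langle\nu',\theta_{k+1}-\vartheta_{k+1}\rangle\le G\alpha_{k+1}\rho_{k+1}.$$
Squaring $\theta_k-\vartheta_k=(\theta_{k+1}-\vartheta_{k+1})+\nu-\nu'$ gives
$$\|\theta_{k+1}-\vartheta_{k+1}\|^2\le\|\theta_k-\vartheta_k\|^2+2G\alpha_{k+1}\rho_{k+1}.$$
Summing bounds $G\|\theta_{n'}-\vartheta_{n'}\|$ by the second term of (13). ∎

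**Proof of Theorem 2.3(i).** The set $e(\mathsf Z')$ is precompact. Applying (E$_\beta$) to a finite $\delta/2$-net gives $\alpha_n\sup_zg_n(z,\delta)\to0$ for each $\delta$. A diagonal choice gives $\delta_n^\circ\to0$ with $\sup_zg_n(z,\delta_n^\circ)\le\lceil\delta_n^\circ/\alpha_n\rceil$ for large $n$. Then
$$\delta_n=\frac1n\sum_{j=1}^n\sup_{k\ge j}\max(\delta_k^\circ,\alpha_k)\tag{14}$$
is a resolution. By Lemmas B.2 and B.3, the iterates are bounded and $\rho_n\to0$. In particular $\limsup\langle m,\theta_n\rangle\le v^*$.

Fix $T>0$ and $p\in C$. For large $n'$, choose $n$ with $T\le\tau(n,n')\le T+\alpha_1$. Then $n\to\infty$ with $n'$, and (13) gives
$$\limsup_{n'}\langle m,p-\theta_{n'}\rangle\le\sup_k\|\theta_k-p\|^2/(2T).$$
Let $T\to\infty$, and take the supremum over $p$. ∎

**Proof of Theorem 2.4.** (i) Lemmas B.2 and B.3 give $\rho_n=O(\delta_n)$. Linear growth, applied at $P_C\theta_{n+1}$, and (6) with $p=P_S\theta_n$ give
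$$\Delta_{n+1}^2\le\Delta_n^2+2\alpha_{n+1}\big[(G+\sigma)\rho_{n+1}-\sigma\Delta_{n+1}\big].$$
Choose $K$ with $K\delta_n\ge\max\{2(G+\sigma)\rho_n/\sigma,\ \sigma\alpha_n\}$ for large $n$. If $\Delta_{n+1}>K\delta_{n+1}$, then
$$\Delta_n^2\ge\Delta_{n+1}^2+\sigma\alpha_{n+1}\Delta_{n+1}\ge(\Delta_{n+1}+\sigma\alpha_{n+1}/3)^2.$$
Thus $\Delta_{n+1}\le\max\{K\delta_{n+1},\ \Delta_n-\sigma\alpha_{n+1}/3\}$.

Since $\sum\alpha_n=\infty$, the bound $\Delta_n\le K\delta_n$ holds for arbitrarily large $n$. It then persists by induction, because eventually
$$K(\delta_n-\delta_{n+1})\le K\delta_n/(n+1)\le\sigma\alpha_{n+1}/3.$$

(ii) By (5), Lemma B.3 applies with $R_n=O(\log n)$. Hence $\rho_n=O(n^{-b}\log^2n)$ and $\sum\alpha_n\rho_n<\infty$. Letting $n'\to\infty$ and then $n\to\infty$ in (13) proves consistency.

For $p\in S$, (6) gives $\|\theta_{n+1}-p\|^2\le\|\theta_n-p\|^2+2G\alpha_{n+1}\rho_{n+1}$. So $\|\theta_n-p\|$ converges for each $p\in S$, and all weak cluster points lie in $S$. By Opial's lemma [15], these two properties imply weak convergence to a point of $S$. ∎

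**Proof of Proposition 3.3.** A Hilbert-valued martingale started at zero, with increments bounded by $b$, satisfies $\mathsf P\{\|M_N\|\ge t\}\le2\exp(-t^2/(2Nb^2))$ [16, Thm. 3.5].

Apply this with $b=2\bar\psi$ to the sum of $\Upsilon_k-\Upsilon(z(k))$ over the first $N$ visits to $O_i$ in batch $n$, padding with zeros if necessary. Its norm exceeds $6\bar\psi\sqrt{N\log n}$ with probability at most $2n^{-9/2}$. By a union bound over $i,N\le n$ and Borel–Cantelli, almost surely none of these events occurs for large $n$. Then (4) gives $C\subset C_n$.

Divide each constraint (4) by its constant term. This puts it in the form (9), with $L=(\sup\|\psi\|+\bar\psi)/\min c$.

Cover $\mathsf Z$ by finitely many $O_i$ on which $\Upsilon$ and $c$ vary as little as desired. For these sets, the sampling error and the tolerance, each divided by $N_{n,i}$, tend to zero. Hence for every $\delta>0$, each late batch $\delta$-covers. Define $\delta_n$ from these covering radii by (14). The rest of the proof of Theorem 2.3(i) applies from a late starting index. ∎

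## C Sharpness

**Proof of Proposition 4.1.** Condition (D) holds, $C$ is bounded, and $S=\{\theta^*\}$. Sufficiency is therefore Theorem 2.3(i).

Suppose $z\ne z^e$ and $z\notin B_k$. Increasing the coordinate $Q(z)$ preserves membership in $C_k$. The projection cannot decrease that coordinate, so
$$Q^{\theta_{k+1}}(z)\ge Q^{\theta_k}(z)+\alpha_{k+1}\mu(z).$$
Summing gives the stated bound.

If $\theta_n$ converges and $z$ is absent from $[n,n+j_n)$, the bound yields $\min(j_n,n)\alpha_{2n}\to0$. Since $\beta\le1$, this forces $j_n=o(n^\beta)$. ∎

**Proof of Proposition 4.2.** Let batch $n$ be the loop $x^\circ\to x_n\to x^\circ\to x^e\to x^\circ$. Choose the points $x_n\in\mathbb S$ in cycles. For a cycle starting at $n$, put $g=\max\{62,\lceil\omega n^{\beta/2}/8\rceil\}$, and use in order:

1. $-\mathbf e_1$, repeated $3g$ times;
2. $(\sin(2\pi j/g),-\cos(2\pi j/g))$ for $j=1,\dots,g$;
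3. $\mathbf e_2$, once.

For fixed $\delta$, each late cycle contains a $\delta$-net of the circle. Waiting times are thus at most two cycle lengths, which is $(\omega+o(1))n^{\beta/2}$.

Suppose that $\theta_n\to\theta^*$. Since $\theta^*$ is interior to $\Theta$, that constraint is eventually inactive. The $y$-component of $\theta_{n+1}$ is then obtained by adding the drift $\lambda\alpha_{n+1}\mathbf e_1$ and projecting onto $\{y:\langle x_n,y\rangle\le0\}$.

The last two batches of a cycle set the second coordinate of $y$ to zero. So a late cycle starts at some $r\mathbf e_1$ and ends at some $r'\mathbf e_1$. Put $a=\lambda\alpha_{n+3g}$. After stage 1, the first coordinate is at least $r_++(3g-1)a$, and the second is zero.

Without drift, each projection in stage 2 would rotate this vector by $2\pi/g$ and scale it by $\cos(2\pi/g)$. Stages 2 and 3 would thus multiply it by $\cos^g(2\pi/g)\ge1-20/g$. Projections are nonexpansive, so the drift changes the outcome by at most $(g+1)a$. Therefore
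$$r'\ge\Big(1-\frac{20}g\Big)\big(r_++(3g-1)a\big)-(g+1)a\ \ge\ r_++\frac{g^2a-20r_+}{g}.$$

Now $g^2a\to\lambda\alpha_1\omega^2/64>0$, while $r\to0$ by assumption. Hence $r'>r_+$ in every late cycle. The values at the ends of cycles are then positive and increasing, which contradicts $r\to0$. ∎
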